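# Testing for Coefficient Randomness under Unknown Volatility in Predictive Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary random slope on a persistent predictor makes the residual variance move with the squared predictor. Tests based on this effect detect a slope whose standard deviation is of order $T^{-3/4}$. Persistent volatility, however, can produce the same effect when the slope is constant. We determine when, and how well, the two can be told apart. Log volatility is only required to have Hölder exponent $H\in(0,1/2]$, and it may respond to the predictor and to past errors. For smooth symmetric error densities, the answer depends on an order $q\in\{1,2,\ldots,\infty\}$ of the density. Only the normal density has $q=1$, and then the two explanations can be observationally equivalent. In every other case the optimal detection rate is $T^{-\gamma}$, where $\gamma=\min\{3/4,\ 1/2+qH/(4H+2)\}$, and one test attains it without knowledge of the density. The densities with $q=2$ are exactly the Student $t$ densities. Non-normal densities with all moments finite have $q=\infty$, so they retain the rate $T^{-3/4}$ however rough volatility is. We also construct tests with a standard normal null limit and derive the exact local power envelope.

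## 1 Introduction

Empirical work on stock returns often concludes that the slope of a predictive regression changes over time. Formal support for such a conclusion comes from a test of coefficient constancy. Georgiev, Harvey, Leybourne and Taylor (2018) develop tests of this kind for persistent predictors, building on the LM test of Nyblom (1989). Nishi (2023) shows that the choice of test matters greatly when the slope is stationary. Let $\omega$ be its standard deviation and $T$ the sample size. The LM test needs $\omega$ of order $T^{-1/2}$, whereas a Wald test from the regression of squared residuals on the predictor and its square needs only $T^{-3/4}$. In U.S. data, the Wald test rejects constancy for five predictors and the LM test for none.

These rejections have a second possible explanation. Return volatility is persistent, and it may move with valuation ratios and credit spreads even when the slope is constant. Squared residuals respond to this just as they respond to a random slope, a link that goes back at least to Breusch and Pagan (1979). Nishi (2023, Section 5.2) accommodates short-memory conditional heteroskedasticity and leaves the unconditional case open. The underlying question is whether the rate $T^{-3/4}$ reflects information about the slope, or only a restriction placed on volatility.

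This article answers the question for a broad class of persistent volatility processes. We assume only that log volatility has some Hölder exponent $H\in(0,1/2]$. This covers diffusion-type volatility and the much rougher paths reported by Gatheral, Jaisson and Rosenbaum (2018). The dependence of volatility on the predictor and on past errors is otherwise unrestricted.

Our first result is a test that is valid throughout this class. It exploits the fact that volatility multiplies the error, whereas a random slope adds a term to it. Errors in estimated volatility shift the logarithm of the $p$th absolute moment of the standardized residuals by almost a polynomial in $p$. Differencing in $p$ removes that polynomial, without any estimate of the error density. The resulting statistic has a standard normal null limit even when the predictor is endogenous and the errors are skewed. No subsampling or bootstrap is needed.

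Our main result gives the optimal detection rate for every smooth symmetric error density and every $H$. Under normal errors, no valid test has power against an independent normal slope, even at $\omega$ of order $T^{-1/2}$. Under Student $t$ errors, the optimal rate is $T^{-1/2-H/(2H+1)}$. Under non-normal errors with all moments finite, it is $T^{-3/4}$ for every $H>0$. These are cases of a single formula, which also covers a hierarchy of heavy-tailed densities in between. We then derive the power envelope at $\omega=gT^{-3/4}$ and show that our tests come arbitrarily close to it.

Tests against stationary random coefficients have been studied by Lin and Teräsvirta (1999), Carrasco, Hu and Ploberger (2014), and Amengual, Fiorentini and Sentana (2022), among others. The closest optimality theory is that of Akharif, Fihri, Hallin and Mellouk (2020), which allows non-normal errors and rests on the heterogeneity score of Chesher (1984). In these studies the null variance is constant or parametric. Breunig and Hoderlein (2018) give nonparametric specification tests for cross-sectional random coefficient models. We know of no earlier optimal rates or power envelope for a null that allows nonparametric, endogenous volatility.

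Several of our tools come from other problems. Identification through non-normality goes back to Reiersøl (1950). Higher-order insensitivity to nuisance parameters is developed by Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2026). Jin, Mackey and Syrgkanis (2025) obtain it from cumulants in a partially linear model, where normality is also exceptional. Our lower bounds combine moment matching, as in Wang, Brown, Cai and Levine (2008), with the posterior matching scheme that Shayevitz and Feder (2011) devised for communication with feedback.

Section 2 sets up the model and the test. Section 3 classifies error densities and gives the optimal rates. Section 4 derives the power envelope, and Section 5 concludes. Appendix A contains the proofs.

## 2 The Case of Unknown Volatility

### 2.1 Model and assumptions

We observe $(y_t,x_{t-1})$ from
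$$
y_t=\alpha_y+(\beta+\omega s_t)x_{t-1}+\sigma_t\varepsilon_t,\qquad t=1,\ldots,T, \tag{1}
$$
and test $\mathrm H_0:\omega=0$. The variables form a triangular array, and $\omega\ge0$ may depend on $T$. Put
$$
\tau=T\omega^2,\qquad X_t=T^{-1/2}x_{t-1},\qquad v_t=X_t^2/\sigma_t^2 .
$$
Fix $H\in(0,1/2]$ and $\bar p\in(2,3]$, and write $\|Z\|_n=(\mathrm E|Z|^n)^{1/n}$.

**Assumption 1.** For some filtration $(\mathcal F_t)_{t\ge0}$, $x_t$ and $\varepsilon_t$ are $\mathcal F_t$-measurable, $\sigma_t>0$ is $\mathcal F_{t-1}$-measurable, and the following hold.

(i) $\varepsilon_t$ is independent of $\mathcal F_{t-1}$ and has distribution $F_T$, with mean zero and $\sup_T\mathrm E|\varepsilon_t|^{2\bar p}<\infty$. Moreover $F_T\Rightarrow F$, and $F_T$ and $F$ have densities.

(ii) For each $n\ge2$ there is a constant $C_n$ such that, for all $t,t',T$,
$$
\|\log\sigma_1\|_n\le C_n,\qquad \|\log\sigma_t-\log\sigma_{t'}\|_n\le C_n(|t-t'|/T)^H .
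$$

(iii) $T^{-1/2}x_{\lfloor T\cdot\rfloor}\Rightarrow J$, where almost surely $J$ is continuous, $J(0)=0$ and $J\not\equiv0$.

(iv) $\{s_t\}$ is strictly stationary and independent of $\mathcal F_T$, and its law does not depend on $T$. It has mean zero, unit variance and a finite fourth moment. Also $\sum_j|\mathrm E s_0s_j|<\infty$ and $\mathrm{Cov}(s_0^2,s_j^2)\to0$.

Condition (iii) includes the usual local-to-unity predictor, whose innovations may be heteroskedastic and correlated with $\varepsilon_t$. Condition (ii) allows $\sigma_t$ to depend on $x_{t-1}$, on past errors and on unobserved shocks. Only a lower bound on the smoothness of volatility needs to be known.

A *null array* is an array satisfying Assumption 1 with $\omega=0$. A test has *asymptotic level* $\alpha$ if the upper limit of its rejection probability is at most $\alpha$ under every null array. For power calculations we add symmetry and keep the alternative local.

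**Assumption 2.** Either $\omega=0$, or $F_T$ is symmetric and $\tau\max_{t\le T}s_t^2\to_p0$.

The last condition holds automatically when $\omega=O(T^{-3/4})$. For bounded $s_t$, it says that $\omega=o(T^{-1/2})$.

### 2.2 Log-moment test and asymptotic distribution

Define
$$
\eta_T=T^{-H/(2H+1)},\qquad k_H=\lfloor 1/(2H)\rfloor+1 .
$$
The number $\eta_T$ is the accuracy with which we can track log volatility. The integer $k_H$ satisfies
$$
\eta_T^{k_H}\ge T^{-1/2},\qquad \eta_T^{k_H+1}=o(T^{-1/2}). \tag{2}
$$

The statistic is built from standardized residuals, weights and a contrast.

*Residuals.* Estimate $(\alpha_y,\beta)$ by OLS and round the estimates to the nearest multiples of $T^{-1/2}$ and $T^{-1}$, respectively. The rounding is Le Cam's discretization device. Let $\hat u_t$ be the residuals and $b=\lfloor\eta_T^{-2}\rfloor$. For $t>b$, let $\hat\sigma_t>0$ solve
$$
\frac1b\sum_{j=t-b}^{t-1}\frac{\hat u_j^2}{\hat u_j^2+\hat\sigma_t^2}=\frac12 ,
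$$
with $\hat\sigma_t=1$ if there is no solution. Set $z_t=\hat u_t/\hat\sigma_t$.

*Weights.* Let $w_t\ge1$ be observable and $\mathcal F_{t-1}$-measurable, with $\max_tw_t=O_p(1)$. For any sequence $c_t$, write
$$
\langle c\rangle=\frac1{T-b}\sum_{t=b+1}^Tc_t,\qquad 
\langle c\rangle_w=\frac{\langle wc\rangle}{\langle w\rangle},\qquad 
\tilde w_t=\frac{w_t}{\langle w\rangle}-1 .
$$
Call the weights *stable* if there are positive $\mathcal F_0$-measurable $\bar w_T$ and $\nu_T$ with
$$
\langle w\rangle-\bar w_T\to_p0,\qquad \langle\tilde w^2\rangle-\nu_T\to_p0,\qquad 1/\nu_T=O_p(1).
$$
Here are three stable choices.

- For any predictor, take a nonconstant continuous function of $t/T$.
- For any predictor, set $w_t=2$ when $|x_{t-1}|$ exceeds the median of its earlier values, and $w_t=1$ otherwise. Once one value has been used for half of the dates $t>b$, use the other from then on.
- For a strictly exogenous, that is $\mathcal F_0$-measurable, predictor, take $w_t=1+X_t^2$.

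*Contrast.* A contrast of order $k\ge1$ consists of finitely many distinct exponents $p_i\in(2,\bar p)$ and coefficients $a_i$, not all zero, such that
$$
\sum_ia_ip_i^{\,j}=0,\qquad j=1,\ldots,k. \tag{3}
$$
Any $k+1$ exponents give one, with
$$
a_i=\Big\{p_i\prod_{j\ne i}(p_i-p_j)\Big\}^{-1}. \tag{4}
$$

Now define
$$
D_T=\sum_ia_i\log\frac{\langle|z|^{p_i}\rangle_w}{\langle|z|^{p_i}\rangle}-\hat\lambda\langle\tilde wz\rangle,
\qquad
\mathrm M_T=\frac{\sqrt T\,D_T}{\{\langle\tilde w^2\rangle\langle\hat\psi^2\rangle\}^{1/2}},
$$
where
$$
\hat\lambda=\sum_ia_ip_i\frac{\langle|z|^{p_i-1}\operatorname{sgn}z\rangle}{\langle|z|^{p_i}\rangle},\qquad
\hat\psi_t=\sum_ia_i\Big(\frac{|z_t|^{p_i}}{\langle|z|^{p_i}\rangle}-1\Big)-\hat\lambda z_t .
$$
The term in $\hat\lambda$ removes the effect of estimating $(\alpha_y,\beta)$ when the errors are skewed.

For the population counterparts, let $\varepsilon\sim F_T$ and
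$$
m(p)=\mathrm E|\varepsilon|^p,\qquad h_p(u)=\frac{|u|^p}{m(p)},\qquad \lambda_p=\mathrm Eh_p'(\varepsilon),\qquad Q(p)=\frac{p(p-1)m(p-2)}{m(p)} .
$$
Put
$$
\lambda=\sum_ia_i\lambda_{p_i},\qquad \psi(u)=\sum_ia_i\{h_{p_i}(u)-1\}-\lambda u,\qquad A=\sum_ia_iQ(p_i),
$$
and $\sigma_\psi^2=\mathrm E\psi(\varepsilon)^2$. These quantities converge to their values under $F$. The limit of $\sigma_\psi$ is positive, because $F$ has a density and $\psi$ has finitely many zeros.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and the contrast has order $k$.*

*(i) We have $\langle\hat\psi^2\rangle=\sigma_\psi^2+o_p(1)$ and*
$$
D_T=\langle\tilde w\psi(\varepsilon)\rangle+\tfrac12A\tau\langle\tilde wv\rangle+O_p(\eta_T^{k+1})+o_p(T^{-1/2}+\tau), \tag{5}
$$
*where the first term is $O_p(T^{-1/2})$.*

*(ii) If $k\ge k_H$, the weights are stable and $\omega=gT^{-3/4}$ with $g\ge0$, then*
$$
\mathrm M_T-\frac{g^2A}{2\sigma_\psi}\frac{\langle\tilde wv\rangle}{\langle\tilde w^2\rangle^{1/2}}\Rightarrow N(0,1).
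$$
*In particular, $\mathrm M_T\Rightarrow N(0,1)$ under every null array.*

Raising $k$ therefore protects the size against arbitrarily rough volatility. Power requires $A\ne0$. By (3), this is impossible when $Q$ is a linear combination of $p,\ldots,p^k$. The next section shows that the corresponding loss of power affects every test.

## 3 Optimal Detection Rates

### 3.1 The order of the error density

For a function $\varphi$, define
$$
\varphi_d(u)=e^{-d}\varphi(e^{-d}u),\qquad \mathcal D\varphi(u)=-\{u\varphi(u)\}' .
$$
If $\varphi$ is the density of $\varepsilon$, then $\varphi_d$ is that of $e^d\varepsilon$. Also $\partial_d^j\varphi_d=(\mathcal D^j\varphi)_d$. For a density $f$, write $\ell_j=\mathcal D^jf/f$.

**Assumption 3.** The density $f$ is even, positive and infinitely differentiable, with $\int|u|^{2\bar p}f(u)du<\infty$. For $\varepsilon\sim f$ and each $j\ge1$, the variables $f^{(2j)}(\varepsilon)/f(\varepsilon)$ and $\sup_{|d|\le1}|\ell_j(e^d\varepsilon)|$ have finite moments of all orders.

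The ratios in Assumption 3 are bounded for Student $t$ densities, which qualify when the degrees of freedom exceed $2\bar p$. They grow at most polynomially for the normal density, the logistic density and finite normal scale mixtures, which also qualify.

Adding a small centered variable to the error moves its density in the direction $f''$. Multiplying the error by a variable close to one moves it in the directions $\mathcal Df,\mathcal D^2f,\ldots$. We say that $f$ has *order* $q$ if
$$
f''=P(\mathcal D)f \tag{6}
$$
for a polynomial $P$ of degree $q$ with $P(0)=0$. If there is no such polynomial, we set $q=\infty$. By Lemma A.3, equation (6) holds if and only if $Q=P$ on $(2,\bar p)$, so the order is well defined.

**Theorem 2.** *Among densities satisfying Assumption 3:*

*(i) $q=1$ if and only if $f$ is normal.*

*(ii) $q=2$ if and only if $f$ is a scaled Student $t$ density.*

*(iii) If $f$ is not normal and all its moments are finite, then $q=\infty$.*

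*(iv) Every positive integer is the order of some density.*

### 3.2 Upper and lower bounds

For $2\le q\le\infty$, let
$$
\omega_T^*=T^{-\gamma},\qquad \gamma=\min\Big\{\frac34,\ \frac12+\frac{qH}{4H+2}\Big\}. \tag{7}
$$
Equivalently, $T\omega_T^{*2}=\max\{T^{-1/2},\eta_T^q\}$, with $\eta_T^\infty=0$.

One test attains this rate for all densities at once. Independently of the data and of each other, draw $\theta$ uniformly from $(0,1)$ and $p_1,\ldots,p_{k_H+1}$ uniformly from $(2,\bar p)$. As in Bierens (1990), the draws serve to avoid a null set of unfavorable choices. Let $D_T^{(k)}$ be $D_T$ computed with $w_t=\exp(\theta t/T)$ and the contrast (4) on $p_1,\ldots,p_{k+1}$. Given any sequence $L_T\to\infty$, reject when
$$
|D_T^{(k)}|>L_T\max\{T^{-1/2},\eta_T^{k+1}\}\quad\text{for some }k\in\{1,\ldots,k_H\}. \tag{8}
$$

The lower bound already holds in a simple submodel.

**Assumption 4.** The predictor is $\mathcal F_0$-measurable, and $\|X_t-X_{t'}\|_n\le C_n(|t-t'|/T)^{1/4}$ for each $n$. The $s_t$ are i.i.d. and symmetric, with all moments finite.

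A Gaussian local-to-unity predictor started at zero and independent of the errors is an example.

**Theorem 3.** *Let $f$ satisfy Assumption 3 and have order $q$.*

*(i) The rejection probability of test (8) tends to zero under every null array. If $q\ge2$, it tends to one under every array that satisfies Assumptions 1 and 2, has error density $f$, and has $\omega\ge L_T\omega_T^*$.*

*(ii) Let $q\ge2$ and $\omega=o(\omega_T^*)$. Fix $(\alpha_y,\beta)$ and any laws of $\{x_t\}$ and $\{s_t\}$ allowed by Assumptions 1 and 4. There are a null array and an array with this $\omega$, both satisfying Assumptions 1 and 2 with error density $f$, such that the total variation distance between the two laws of the data tends to zero.*

*(iii) Let $\varepsilon_t$ and $s_t$ be i.i.d. standard normal, and let the predictor be an independent Gaussian local-to-unity process started at zero. If $\sigma_t\equiv1$ and $\omega=O(T^{-1/2})$, the data have exactly the same law as under some null array.*

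Since $L_T$ may diverge arbitrarily slowly, $\omega_T^*$ is the optimal rate. Test (8) does not use $f$, while the lower bound applies even to tests that know $f$, $\alpha_y$ and $\beta$. Table 1 lists the rates.

**Table 1: Optimal rate for $\omega$ under unknown volatility**

| Error density | General $H$ | $H=1/2$ | $H=0.1$ |
|---|---|---|---|
| Normal ($q=1$) | no power at $T^{-1/2}$ | same | same |
| Student $t$ ($q=2$) | $T^{-1/2-H/(2H+1)}$ | $T^{-3/4}$ | $T^{-7/12}$ |
| $q=3$ | equation (7) | $T^{-3/4}$ | $T^{-5/8}$ |
| Non-normal, all moments finite ($q=\infty$) | $T^{-3/4}$ | $T^{-3/4}$ | $T^{-3/4}$ |

Part (iii) is the classical equivalence of random coefficients and heteroskedasticity. It implies that the power of the Wald test in the Gaussian model is also its rejection probability under some null array.

Part (ii) needs more than this equivalence. For Student $t$ errors, (6) says that additive noise looks like a change in the dispersion of multiplicative noise. But the additive noise is serially independent, while volatility must be persistent. Lemma A.4 resolves this conflict. It constructs a persistent volatility, with fluctuations of size $\eta_T$, whose response to past errors makes the products $\sigma_t\varepsilon_t$ exactly independent given the predictor.

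**Remark 1.** The rates are for the whole stationary class in Assumption 1(iv), in which serially independent slopes are least favorable. If the slope is known to be autocorrelated, products of residuals at different dates carry further information (Lin and Teräsvirta, 1999). Parts (ii) and (iii) make no claim about that narrower problem.

## 4 Power Envelope

We now determine the best possible power at $\omega=gT^{-3/4}$. In this section the predictor path is fixed, so that $x_t$ and $J$ are nonrandom. Define
$$
V_J=\int_0^1J(r)^4dr-\Big(\int_0^1J(r)^2dr\Big)^2,\qquad
I_k(f)=\min_{c\in\mathbb R^k}\mathrm E\Big[\frac{f''(\varepsilon)}{f(\varepsilon)}-\sum_{j=1}^kc_j\ell_j(\varepsilon)\Big]^2 .
$$
Assumption 1(iii) gives $V_J>0$. Also $I_k(f)>0$ if and only if $q>k$. Let $\Phi$ be the standard normal distribution function, $c_\alpha=\Phi^{-1}(1-\alpha)$, and
$$
\mathcal P(g)=\Phi\Big(\frac{g^2}{2}\sqrt{I_{k_H}(f)\,V_J}-c_\alpha\Big).
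$$

**Theorem 4.** *Let $f$ satisfy Assumption 3. Fix a nonrandom predictor and a law of $\{s_t\}$ allowed by Assumptions 1 and 4. Let $\mathcal A$ be the set of arrays satisfying Assumption 1 with this predictor and slope process, error density $f$, $\omega=gT^{-3/4}$, and $\max_t|\log\sigma_t|\to_p0$.*

*(i) There is an array in $\mathcal A$ with the following property. Every test of asymptotic level $\alpha$ over the null arrays with this predictor has upper limiting power at most $\mathcal P(g)$ against it.*

*(ii) For each $\delta>0$ there is a contrast of order $k_H$ such that the test $\mathrm M_T>c_\alpha$, with $w_t=1+X_t^2$, has limiting power at least $\mathcal P(g)-\delta$ against every array in $\mathcal A$. Its rejection probability tends to $\alpha$ under every null array with this predictor.*

Thus $\mathcal P(g)$ is the exact maximin power. The contrast in (ii) is chosen for $f$, but the size is correct whatever the true error distribution is.

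The envelope is a step function of $H$. Each time $1/(2H)$ reaches an integer, one more direction $\ell_j$ is lost to volatility. For Student $t$ errors, $k_H\ge2$ gives $\mathcal P(g)=\alpha$ for all $g$, even when $H=1/2$. This agrees with Theorem 3, because the constants $C_n$ of the least favorable volatility grow with $g$.

## 5 Conclusion

A stationary random slope can be separated from persistent volatility of unknown form for every smooth symmetric error density other than the normal. The rate $T^{-3/4}$ found by Nishi (2023) remains attainable exactly when the order of the density satisfies $q\ge1+1/(2H)$. For smaller $q\ge2$, the optimal rate is the slower one in (7). The information that survives lies in the shape of the standardized errors, so a rejection based on squared residuals alone does not establish that predictability varies.

The analysis has limits. Short-memory GARCH effects and dependence between the slope and the errors, which Nishi (2023) allows, lie outside Assumption 1. Symmetry is needed for the power results, though not for size. All results are asymptotic, and we have not examined finite-sample performance.

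## Appendix A: Proofs of the Main Results

Throughout, $C$ denotes a constant that does not depend on $t$ or $T$.

Lemmas A.1 and A.2 are stated under Assumptions 1 and 2, after the following preparations. Put $\kappa_T=T^{-1/2}+\tau$, which tends to zero. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the whole process $\{s_j\}$. Then $\varepsilon_t$ is independent of $\mathcal G_{t-1}$. By Kolmogorov's criterion, the linear interpolation of $\log\sigma_t$ is tight in $C[0,1]$. Hence $\max_t|\log\sigma_t|=O_p(1)$. Also $\max_t|X_t|=O_p(1)$.

We use two bounds repeatedly.

**(B1)** Let $Z_t$ be $\mathcal G_t$-martingale differences. If their average conditional variance is $O_p(1)$, their average is $O_p(T^{-1/2})$. The same holds with $o_p$ in both places. This follows from Lenglart's inequality.

**(B2)** Let $c_t$ be $\mathcal F_T$-measurable with $\max_t|c_t|=O_p(1)$. Then the average of $c_ts_t$ is $O_p(T^{-1/2})$, and that of $c_t(s_t^2-1)$ is $o_p(1)$. This follows by computing variances given $\mathcal F_T$.

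The sample second-moment matrix of $(1,X_t)$ has an almost surely nonsingular limit. By (B1) and (B2), the OLS estimates therefore satisfy
$$
\big(\hat\alpha_y-\alpha_y,\ \sqrt T(\hat\beta-\beta)\big)=O_p(T^{-1/2}).
$$
With probability arbitrarily close to one, the rounded estimates lie in a nonrandom set with a bounded number of points. It thus suffices to prove each $O_p$ or $o_p$ statement with the estimates replaced by an arbitrary nonrandom sequence obeying the same rate. We do so.

Let $\chi(u)=u^2/(1+u^2)$. By moving a convergent constant from $\varepsilon_t$ to $\sigma_t$, we may assume $\mathrm E\chi(\varepsilon)=1/2$. This changes neither $\psi(\varepsilon_t)$ nor $Av_t$. Now
$$
z_t=e^{\Delta_t}(\varepsilon_t+\xi_t),\qquad \Delta_t=\log(\sigma_t/\hat\sigma_t),\qquad \xi_t=\zeta_t-\delta_t,
$$
where
$$
\zeta_t=\frac{\sqrt\tau X_ts_t}{\sigma_t},\qquad \delta_t=\frac{\hat\alpha_y-\alpha_y+(\hat\beta-\beta)x_{t-1}}{\sigma_t}.
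$$
The variables $\Delta_t$, $\zeta_t$ and $\delta_t$ are $\mathcal G_{t-1}$-measurable, and
$$
\max_t|\delta_t|=O_p(T^{-1/2}),\qquad \max_t|\zeta_t|=o_p(1),\qquad T^{-1}\sum_{t=1}^T\zeta_t^2=O_p(\tau). \tag{A.1}
$$

**Lemma A.1.** *We have $\max_{t>b}|\Delta_t|=o_p(1)$. For each $k\ge1$,*
$$
\langle|\Delta|^{k+1}\rangle=O_p(\eta_T^{k+1})+o_p(\kappa_T).
$$

**Proof.** Sums over $j$ run from $t-b$ to $t-1$. The number $\Delta_t$ solves $\Gamma_t(d)=1/2$, where
$$
\Gamma_t(d)=b^{-1}\sum_j\chi\big(e^d(\sigma_j/\sigma_t)(\varepsilon_j+\xi_j)\big)
$$
is increasing. Let $\Gamma(d)=\mathrm E\chi(e^d\varepsilon)$. Then $\Gamma(0)=1/2$, and $\Gamma'\ge c_0>0$ on $[-1,1]$ for large $T$.

Let $N_t(d)$ be the average over $j$ of $\chi(e^d(\varepsilon_j+\xi_j))$ minus its mean given $\mathcal G_{j-1}$. Since $|u\chi'(u)|\le1/2$, we have $\sup_{|d|\le1}|\Gamma_t(d)-\Gamma(d)|\le R_{1t}+R_{2t}$, where
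$$
R_{1t}=b^{-1}\sum_j|\log\sigma_j-\log\sigma_t|+|N_t(0)|+\int_{-1}^1|N_t'(r)|dr,\qquad
R_{2t}=Cb^{-1}\sum_j(\zeta_j^2+|\delta_j|).
$$
Here $R_{2t}$ bounds the effect of $\xi_j$ on the conditional means. Indeed, either $\zeta_j=0$ or $F_T$ is symmetric. In the second case, $\zeta\mapsto\mathrm E\chi(e^d(\varepsilon+\zeta))$ is even, with bounded first and second derivatives.

Both $N_t(d)$ and $N_t'(d)$ are averages of $b$ bounded martingale differences. Burkholder's inequality and Assumption 1(ii) give, for each $n$,
$$
\|R_{1t}\|_n\le C\{(b/T)^H+b^{-1/2}\}\le C\eta_T .
$$
A union bound with large $n$ yields $\max_tR_{1t}=o_p(1)$. Also $\langle R_1^{k+1}\rangle=O_p(\eta_T^{k+1})$. By (A.1), $\max_tR_{2t}=o_p(1)$ and $\langle R_2\rangle=O_p(\kappa_T)$, so $\langle R_2^{k+1}\rangle=o_p(\kappa_T)$.

Whenever $R_{1t}+R_{2t}<c_0$, the root exists and $|\Delta_t|\le(R_{1t}+R_{2t})/c_0$. Both claims follow. ∎

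**Lemma A.2.** *The following hold for any weights, including $w_t\equiv1$.*

*(i) There are random $c_1,\ldots,c_k$, depending on the weights but not on $p$, such that for each $p\in(2,\bar p)$,*
$$
\log\frac{\langle|z|^p\rangle_w}{m(p)}=\sum_{j=1}^kc_jp^j+\big\langle h_p(\varepsilon)-1-\lambda_p\delta+\tfrac12Q(p)\tau v\big\rangle_w+O_p(\eta_T^{k+1})+o_p(\kappa_T).
$$

*(ii) $\hat\lambda=\lambda+o_p(1)$ and $\langle\hat\psi^2\rangle=\sigma_\psi^2+o_p(1)$.*

*(iii) $\hat\lambda\langle\tilde wz\rangle=\lambda\langle\tilde w(\varepsilon-\delta)\rangle+o_p(\kappa_T)$.*

**Proof.** (i) Let $\bar h(\xi)=\mathrm Eh_p(\varepsilon+\xi)$. The function $h_p''$ is Hölder continuous with exponent $p-2$. Hence, for $|\xi|\le1$,
$$
\bar h(\xi)=1+\lambda_p\xi+\tfrac12Q(p)\xi^2+O(|\xi|^p),\qquad \mathrm E\{h_p(\varepsilon+\xi)-h_p(\varepsilon)\}^2\le C\xi^2 .
$$
The martingale differences
$$
w_t\big[e^{p\Delta_t}\{h_p(\varepsilon_t+\xi_t)-\bar h(\xi_t)\}-\{h_p(\varepsilon_t)-1\}\big]
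$$
have conditional variance at most $Cw_t^2(\Delta_t^2+\xi_t^2)$ when $|\Delta_t|,|\xi_t|\le1$. By (B1), (A.1) and Lemma A.1,
$$
\langle|z|^p\rangle_w/m(p)=\langle e^{p\Delta}\bar h(\xi)\rangle_w+\langle h_p(\varepsilon)-1\rangle_w+o_p(T^{-1/2}).
$$

Assumption 2 gives $\lambda_p\zeta_t=0$. By (A.1), the averages $\langle|\xi|^p\rangle$, $\langle|\zeta\delta|\rangle$ and $\langle\delta^2\rangle$ are $o_p(\kappa_T)$. By (B2), $\langle\zeta^2\rangle_w=\tau\langle v\rangle_w+o_p(\tau)$. Since $\max_t|\Delta_t|=o_p(1)$, we obtain
$$
\langle|z|^p\rangle_w/m(p)=\langle e^{p\Delta}\rangle_w+\big\langle h_p(\varepsilon)-1-\lambda_p\delta+\tfrac12Q(p)\tau v\big\rangle_w+o_p(\kappa_T).
$$
The first term on the right tends to one, and the second is $O_p(\kappa_T)$. The logarithm of the left side is therefore $\log\langle e^{p\Delta}\rangle_w$ plus the second term plus $o_p(\kappa_T)$.

Finally, $p\mapsto\log\langle e^{p\Delta}\rangle_w$ is the cumulant generating function of the weighted empirical distribution of $\Delta_t$. Its derivative of order $k+1$ at any point of $[0,3]$ is a cumulant of an exponential tilt of that distribution. When $\max_t|\Delta_t|\le1$, this cumulant is at most $C\langle|\Delta|^{k+1}\rangle_w$ in absolute value. Taylor's theorem at $p=0$ and Lemma A.1 prove (i).

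(ii) Let $\phi(u)$ be $|u|^r$ or $|u|^r\operatorname{sgn}u$, with $1\le r<2\bar p$. Then
$$
\max_t\frac{|\phi(z_t)-\phi(\varepsilon_t)|}{1+|\varepsilon_t|^r}=o_p(1).
$$
The law of large numbers for uniformly integrable arrays gives $\langle\phi(z)\rangle=\mathrm E\phi(\varepsilon)+o_p(1)$. Both $\hat\lambda$ and $\langle\hat\psi^2\rangle$ are continuous functions of finitely many such averages.

(iii) By (B1), (B2) and (A.1),
$$
\langle z\rangle_w=\langle\varepsilon-\delta\rangle_w+o_p(T^{-1/2})+o_p(\sqrt\tau),
$$
and the first term is $O_p(T^{-1/2})$. If $\omega=0$, the claim follows from (ii).

Otherwise $F_T$ is symmetric, so $\lambda_p=\lambda=0$. The Cauchy–Schwarz inequality and (B1) give
$$
\langle h_p'(z)\rangle=\langle e^{(p-1)\Delta}h_p'(\varepsilon)\rangle+O_p(\langle\xi^2\rangle^{1/2})=O_p(T^{-1/2}+\sqrt\tau).
$$
Thus $\hat\lambda=O_p(T^{-1/2}+\sqrt\tau)$, and
$$
\hat\lambda\langle\tilde wz\rangle=O_p(T^{-1}+\sqrt{\tau/T})+o_p(\tau)=o_p(\kappa_T).\qquad ∎
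$$

The next lemma collects properties of the error density. From here on, $O_1(\cdot)$ and $o_1(\cdot)$ denote remainders whose $L^1$ norms have the stated order. Put $\mu_i=\mathrm Es_1^{2i}/(2i)!$.

**Lemma A.3.** *Let $f$ satisfy Assumption 3, and let $\varepsilon\sim f$.*

*(i) The functions $\ell_j$ and $f''/f$ are even and have mean zero. For $p\in(2,\bar p)$,*
$$
\mathrm E[h_p(\varepsilon)\ell_j(\varepsilon)]=p^j,\qquad \mathrm E[h_p(\varepsilon)f''(\varepsilon)/f(\varepsilon)]=Q(p).
$$
*If all moments of $f$ are finite, these identities hold for all $p>2$.*

*(ii) An even $\phi\in L^2(f)$ that is orthogonal to $h_p$ for all $p\in(2,\bar p)$ is zero. Consequently, (6) holds if and only if $Q=P$ on $(2,\bar p)$.*

*(iii) If $q<\infty$, then for each $i\ge1$, $f^{(2i)}=P_i(\mathcal D)f$ for a polynomial $P_i$ of degree $qi$ with $P_i(0)=0$.*

*(iv) Let $s_1$ be as in Assumption 4. For each $N\ge1$, uniformly in $d\ge0$ and $\vartheta\ge0$, the density of $e^d\varepsilon+\sqrt\vartheta s_1$ is*
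$$
\sum_{i=0}^{N-1}\mu_i\vartheta^ie^{-2id}(f^{(2i)})_d+O_1(\vartheta^N).
$$

**Proof.** (i) Let $\varphi=\mathcal D^{j-1}f$. Integration by parts gives
$$
\int_0^Ru^p\mathcal D\varphi=-R^{p+1}\varphi(R)+p\int_0^Ru^p\varphi,
$$
$$
\int_0^Ru^pf''=R^pf'(R)-pR^{p-1}f(R)+p(p-1)\int_0^Ru^{p-2}f .
$$
All the integrals converge absolutely as $R\to\infty$, by the Cauchy–Schwarz inequality. Each boundary term therefore has a limit. The limits are zero because $u^p\varphi$, $u^pf'$ and $u^{p-1}f$ are integrable at infinity. This proves the identities. The same argument with $p=0$, using $f'(0)=0$, gives the zero means.

(ii) The function $p\mapsto\int_0^\infty u^p\phi f$ is analytic on the strip $2<\operatorname{Re}p<\bar p$. It vanishes on the real segment, and hence on the strip. On a vertical line it is a Fourier transform in the variable $\log u$, so $\phi=0$. For the last claim, apply this and (i) to $\phi=\{f''-P(\mathcal D)f\}/f$.

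(iii) Direct differentiation gives $(\mathcal D\varphi)''=(\mathcal D-2)\varphi''$. Take $P_1=P$ and $P_{i+1}(p)=P_i(p-2)P(p)$.

(iv) Expand $f_d(u-\sqrt\vartheta s_1)$ to order $2N-1$ with integral remainder, and take expectations. The odd terms vanish by symmetry. The remainder has $L^1$ norm at most $\mu_N\vartheta^N\|f^{(2N)}\|_{L^1}$. ∎

For the lower bounds, fix $K\ge1$, put $\eta=K\eta_T$, and take $T$ large enough that $\eta\le1$. For a bounded function $\rho$ on $[0,1]$, define
$$
\mathcal M_\rho\varphi=\int_0^1\varphi_{\eta r}\,\rho(r)\,dr .
$$
We write $\mathcal M_1$ when $\rho\equiv1$. The next lemma shows that persistent volatility can generate independent draws from such scale mixtures. Its recursion is that of Shayevitz and Feder (2011). The point to be proved is that the resulting volatility path is regular enough.

**Lemma A.4.** *Let the predictor satisfy Assumption 4. Let $\varphi$ be a positive, continuously differentiable density, possibly depending on $T$. Suppose that, for $\varepsilon\sim\varphi$, each moment of*
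$$
\Lambda=\sup_{|d|\le1}|(\mathcal D\varphi/\varphi)(e^d\varepsilon)|
$$
*is bounded in $T$. Let $\pi_t$ be probability densities on $[0,1]$, determined by the predictor, with*
$$
\pi_t\ge\tfrac12,\qquad \sup_r|\pi_t(r)-\pi_{t'}(r)|\le C|X_t-X_{t'}| .
$$
*Then there is a filtration with errors $\varepsilon_t\sim\varphi$ independent of $\mathcal F_{t-1}$, and an $\mathcal F_{t-1}$-measurable volatility satisfying Assumption 1(ii) and $0\le\log\sigma_t\le\eta$, with the following property. Given the predictor, the variables $\sigma_t\varepsilon_t$ are independent with densities $\mathcal M_{\pi_t}\varphi$.*

**Proof.** Let $\Pi_t$ be the distribution function of $\pi_t$. Define $d_t(r)=\eta\Pi_t^{-1}(r)$ and
$$
G_t(r\mid u)=\frac{\int_0^r\varphi_{d_t(r')}(u)\,dr'}{\mathcal M_{\pi_t}\varphi(u)} .
$$
Take $U_1$ uniform on $(0,1)$ and i.i.d. $\varepsilon_t\sim\varphi$, independent of each other and of the predictor. Set
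$$
\sigma_t=e^{d_t(U_t)},\qquad u_t=\sigma_t\varepsilon_t,\qquad U_{t+1}=G_t(U_t\mid u_t).
$$
Let $\mathcal F_t$ be generated by the predictor, $U_1$ and $\varepsilon_1,\ldots,\varepsilon_t$.

*Independence.* Condition on the predictor. Suppose $U_t$ is uniform and independent of $(u_1,\ldots,u_{t-1})$. Then $(U_t,u_t)$ is independent of that vector, $u_t$ has density $\mathcal M_{\pi_t}\varphi$, and $G_t(\cdot\mid u_t)$ is the conditional distribution function of $U_t$. By the probability integral transform, $U_{t+1}$ is uniform and independent of $(u_1,\ldots,u_t)$. Induction proves the distributional claim.

*Regularity.* Put $\bar\Lambda(u)=\sup_{0\le d\le\eta}|\partial_d\log\varphi_d(u)|$. For every $d\in[0,\eta]$, we have $\int\bar\Lambda^n\varphi_d\le\mathrm E\Lambda^n$. The density of $G_t(\cdot\mid u)$ is at least $e^{-\eta\bar\Lambda(u)}\ge1-\eta\bar\Lambda(u)$. Integrating this bound over $[0,r]$ and over $[r,1]$ gives
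$$
|G_t(r\mid u)-r|\le\eta\bar\Lambda(u).
$$
Hence $\|U_{t+1}-U_t\|_n\le C\eta$.

Next, $\int\{G_t(r\mid u)-r\}\mathcal M_{\pi_t}\varphi(u)\,du=0$ for every $r$. Therefore
$$
\mathrm E[U_{t+1}-U_t\mid\mathcal F_{t-1}]=\int\{G_t(U_t\mid u)-U_t\}\{\varphi_{d_t(U_t)}(u)-\mathcal M_{\pi_t}\varphi(u)\}\,du .
$$
The second factor is at most $\bar\Lambda(u)\int_0^\eta\varphi_c(u)\,dc$ in absolute value. The conditional mean is thus at most $\eta^2\mathrm E\Lambda^2$ in absolute value.

Write $l=|t-t'|$. Burkholder's inequality and $H\le1/2$ give
$$
\|U_t-U_{t'}\|_n\le C\min\{1,\ \eta\sqrt l+\eta^2l\}\le C(\eta^2l)^H .
$$
Since $\pi_t\ge1/2$,
$$
|\log\sigma_t-\log\sigma_{t'}|\le2\eta|U_t-U_{t'}|+C\eta|X_t-X_{t'}| .
$$
The $L^n$ norm of the first term is at most $C\eta^{1+2H}l^H\le C(l/T)^H$. That of the second is at most $C\eta(l/T)^{1/4}$, which is also at most $C(l/T)^H$. This is immediate for $H\le1/4$. For $H>1/4$ and $l\ge1$, use $(l/T)^{1/4-H}\le T^{H-1/4}$ and $H-1/4\le H/(2H+1)$. ∎

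The last lemma represents the directions $P(\mathcal D)\varphi$ as changes in the mixing density.

**Lemma A.5.** *Let $P$ be a polynomial of degree at most $l$ with $P(0)=0$. Let $c\ge0$ and $N>l$. There is a polynomial $\rho$ with $\int_0^1\rho=0$ and $\sup_{[0,1]}|\rho|\le C\eta^{-l}$ such that, for every smooth $\varphi$,*
$$
\Big\|\int_0^1e^{-c\eta r}(P(\mathcal D)\varphi)_{\eta r}\,dr-\mathcal M_\rho\varphi\Big\|_{L^1}\le C\eta^{N-l}\|\mathcal D^N\varphi\|_{L^1}.
$$
*The constant depends only on $P$, $l$ and $N$.*

**Proof.** For smooth $\Psi$ on $[0,1]$, put
$$
\mathcal L\Psi=\int_0^1e^{-c\eta r}P(\eta^{-1}\partial_r)\Psi(r)\,dr .
$$
On the finite-dimensional space of polynomials of degree below $N$, this functional has norm at most $C\eta^{-l}$. It is therefore represented there as $\int_0^1\Psi\rho$, for a polynomial $\rho$ with $\sup|\rho|\le C\eta^{-l}$. Also $\int\rho=\mathcal L1=0$.

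Take $\Psi(r)=\varphi_{\eta r}(u)$. The function to be bounded, evaluated at $u$, is $\mathcal L\Psi-\int\Psi\rho$. It is unchanged when we subtract from $\Psi$ its Taylor polynomial of degree $N-1$ at zero. The Taylor remainder and its first $l$ derivatives are bounded by
$$
\int_0^1|\Psi^{(N)}(r)|dr=\eta^N\int_0^1|(\mathcal D^N\varphi)_{\eta r}(u)|\,dr .
$$
Multiply by $C\eta^{-l}$ and integrate over $u$. ∎

**Proof of Theorem 1.** (i) Apply Lemma A.2(i) with the weights $w_t$ and with unit weights, subtract, and sum with the coefficients $a_i$. The polynomial terms vanish by (3). Lemma A.2(iii) cancels the term in $\delta_t$ and supplies the term $-\lambda\varepsilon_t$ of $\psi(\varepsilon_t)$. This gives (5). Its first term equals $\langle\psi(\varepsilon)\rangle_w-\langle\psi(\varepsilon)\rangle$, which is $O_p(T^{-1/2})$ by (B1). The claim on $\hat\psi$ is Lemma A.2(ii).

(ii) By (2), both remainders in (5) are $o_p(T^{-1/2})$. We may take $\bar w_T\ge1$. By (B1),
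$$
\langle\tilde w\psi(\varepsilon)\rangle=\langle(w/\bar w_T-1)\psi(\varepsilon)\rangle+o_p(T^{-1/2}).
$$
The variables
$$
\frac{(w_t/\bar w_T-1)\psi(\varepsilon_t)}{\sigma_\psi\sqrt{T\nu_T}},\qquad t>b,
$$
are martingale differences whose conditional variances sum to $1+o_p(1)$. They satisfy the conditional Lyapunov condition, because $\max_tw_t=O_p(1)$, $1/\nu_T=O_p(1)$ and $p_i<\bar p$. By the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2), their sum converges to $N(0,1)$. Since $b/T\to0$, the claim follows. ∎

**Proof of Theorem 2.** (i), (ii) Let $P(p)=c_2p^2+c_1p$. Since $f'(0)=0$, integration shows that (6) is equivalent to
$$
(1-c_2u^2)f'(u)=(c_2-c_1)uf(u).
$$
If $c_2=0$, the densities solving this equation are the centered normal densities. If $c_2>0$, evaluation at $u=c_2^{-1/2}$ gives $c_1=c_2$. Then $f$ is constant, which is impossible. If $c_2<0$, the solutions are proportional to $(1-c_2u^2)^{(c_1-c_2)/(2c_2)}$. The densities of this form are exactly the scaled Student $t$ densities.

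(iii) Suppose (6) holds and all moments are finite. Lemma A.3(i) and Jensen's inequality give, for all $p>2$,
$$
0<P(p)=Q(p)\le p^2m(p)^{-2/p}.
$$
Since $f$ has unbounded support, $m(p)^{1/p}\to\infty$. Thus $P(p)=o(p^2)$, so $q=1$ and $f$ is normal.

(iv) Let $q\ge2$. Take $\varepsilon=SZ$ with $S=(Y_1\cdots Y_{q-1})^{-1/2}$, where $Z\sim N(0,1)$ and $Y_i\sim\chi^2_\nu$ are independent and $\nu>2\bar p$. The density $f$ is smooth and is a scale mixture of Student $t$ densities. The bound $|\mathcal D^jf|\le Cf$ is preserved under scale mixing, so each $\ell_j$ is bounded. With $\mathrm{He}_{2j}$ the Hermite polynomial,
$$
f^{(2j)}(\varepsilon)/f(\varepsilon)=\mathrm E[S^{-2j}\mathrm{He}_{2j}(Z)\mid\varepsilon],
$$
which has all moments finite. Assumption 3 therefore holds. Finally,
$$
\mathrm E|Z|^p=(p-1)\mathrm E|Z|^{p-2},\qquad \mathrm EY_i^{-(p-2)/2}=(\nu-p)\mathrm EY_i^{-p/2}.
$$
Hence $Q(p)=p(\nu-p)^{q-1}$, and the order is $q$. ∎

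**Proof of Theorem 3.** (i) Condition on the random draws. Under a null array, (5) gives $D_T^{(k)}=O_p(T^{-1/2}+\eta_T^{k+1})$. The rejection probability therefore tends to zero, conditionally and hence unconditionally.

Under the alternative, take $k=\min\{q-1,k_H\}$. By (2),
$$
\max\{T^{-1/2},\eta_T^{k+1}\}\le T\omega_T^{*2}\le\tau/L_T^2 .
$$
The threshold in (8) is thus $o(\tau)$, and (5) gives
$$
D_T^{(k)}/\tau=\tfrac12A\langle\tilde wv\rangle+o_p(1).
$$

For the contrast (4), $A$ is the $k$th divided difference of the analytic function $Q(p)/p$. It is analytic in $(p_1,\ldots,p_{k+1})$. If it vanished identically, $Q(p)/p$ would be a polynomial of degree below $k$, contradicting $q>k$. So $A\ne0$ for almost every draw.

By tightness, every subsequence has a further subsequence along which the path of $v_t$ converges weakly to a continuous process $V$. Almost surely $V(0)=0$ and $V\not\equiv0$, so $V$ is not constant. Along this subsequence,
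$$
\langle\tilde wv\rangle\Rightarrow\frac{\int_0^1e^{\theta r}\{V(r)-\int_0^1V\}\,dr}{\int_0^1e^{\theta r}dr}.
$$
The numerator is an entire function of $\theta$ that is not identically zero. By Fubini's theorem, for almost every $\theta$ the limit is almost surely nonzero. The rejection probability thus tends to one along the further subsequence, and hence along the whole sequence.

(ii) Write $u_t=y_t-\alpha_y-\beta x_{t-1}$. It suffices to compare the laws of $(u_1,\ldots,u_T)$ given the predictor.

*Case 1: $\eta_T^q\le T^{-1/2}$.* Here $\tau=o(T^{-1/2})$. Take $\sigma_t\equiv1$ in both arrays. By Lemma A.3(iv), the density of $u_t$ under the alternative is
$$
g_t=\bar g_t+O_1(\tau^2X_t^4),\qquad \bar g_t=f+\tfrac12\tau X_t^2f''.
$$
Comparing both $g_t$ and $f$ with the positive part of $\bar g_t$ gives
$$
\int(\sqrt{g_t}-\sqrt f)^2\le2\int|g_t-\bar g_t|+2\int\frac{(\bar g_t-f)^2}{f}\le C\tau^2X_t^4 .
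$$
The sum over $t$ is $o_p(1)$. The conditional Hellinger distance therefore tends to zero in probability, and the total variation distance tends to zero.

*Case 2: $\eta_T^q>T^{-1/2}$.* Here $q<\infty$. Take $K=1$, so that $\tau=o(\eta^q)$. Choose $B_T\to\infty$ with $\tau B_T=o(\eta^q)$, and put $\tau_t=\tau\min\{X_t^2,B_T\}$. With probability tending to one, $\tau_t=\tau X_t^2$ for all $t$. Choose $N$ with $\eta^{N}=o(T^{-1})$.

For the alternative, use Lemma A.4 with $\varphi=f$ and $\pi_t\equiv1$, and draw $\{s_t\}$ independently. Given the predictor, the $u_t$ are independent. On the event just described, Lemma A.3(iii) and (iv) show that their densities are
$$
g_t=\mathcal M_1f+\sum_{i=1}^{N-1}\mu_i\tau_t^i\int_0^1e^{-2i\eta r}(P_i(\mathcal D)f)_{\eta r}\,dr+o_1(T^{-1}),
$$
uniformly in $t$. Apply Lemma A.5 to each integral, with a sufficiently high Taylor order. This gives polynomials $\rho_i$ with $\int\rho_i=0$ and $\sup|\rho_i|\le C\eta^{-qi}$ such that
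$$
g_t=\mathcal M_{\pi_t}f+o_1(T^{-1}),\qquad \pi_t=1+\sum_{i=1}^{N-1}\mu_i\tau_t^i\rho_i .
$$

Since $\tau_t\le\tau B_T=o(\eta^q)$, each $\pi_t$ is a probability density bounded below by $1/2$ for large $T$. Moreover,
$$
\sup_r|\pi_t(r)-\pi_{t'}(r)|\le C\eta^{-q}|\tau_t-\tau_{t'}|\le C\eta^{-q}\tau\sqrt{B_T}\,|X_t-X_{t'}|\le C|X_t-X_{t'}| .
$$
Lemma A.4 now supplies a null array with error density $f$ under which the $u_t$ are conditionally independent with densities $\mathcal M_{\pi_t}f$. The total variation distance between the two arrays is at most
$$
\mathrm P\big(\max_tX_t^2>B_T\big)+T\cdot o(T^{-1})\to0 .
$$

In both cases Assumption 2 holds, because $\tau$ is polynomially small and $s_t$ has all moments finite.

(iii) Given the predictor, the $u_t$ are independent $N(0,1+\tau X_t^2)$. This is also their law when $\omega=0$ and $\sigma_t^2=1+\tau X_t^2$. The map $X\mapsto\frac12\log(1+\tau X^2)$ has Lipschitz constant $\sqrt\tau/2=O(1)$. Also $X_1=0$ and $\|X_t-X_{t'}\|_n\le C_n(|t-t'|/T)^{1/2}$. Assumption 1(ii) therefore holds. ∎

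**Proof of Theorem 4.** Put $k=k_H$ and $\phi=f''/f$. Let $\phi_0=P(\mathcal D)f/f$ be the projection of $\phi$ on $\ell_1,\ldots,\ell_k$ in $L^2(f)$. Thus $P$ has degree at most $k$ and $P(0)=0$. The residual $\psi^*=\phi-\phi_0$ is even, with mean zero and variance $I_k(f)$. Here $\tau=g^2T^{-1/2}$ and $\max_t|X_t|$ is bounded.

(i) *The two arrays.* Put $\tau_t=\tau X_t^2$ and $\bar v=\int_0^1J^2$. Take $\rho$ from Lemma A.5 with this $P$, $l=k$, $c=0$, and $N$ so large that $\eta^{N-k}=o(T^{-1})$. Let $\pi_t=1+\frac12\tau_t\rho$. By (2), $\tau\sup|\rho|\le Cg^2K^{-k}$, with $C$ independent of $K$. We can thus fix $K$ so that $\pi_t$ satisfies the conditions of Lemma A.4.

For the alternative, apply Lemma A.4 with $\varphi=f$ and uniform mixing densities, and draw $\{s_t\}$ independently. This array belongs to $\mathcal A$.

For the null, let $h$ be any even, smooth, compactly supported function with $\int hf=0$. Put
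$$
f_T=f\,(1+\tfrac12\tau\bar vh).
$$
For large $T$ this is a symmetric density, and $\mathcal Df_T/f_T-\ell_1$ is uniformly bounded. Lemma A.4 with $\varphi=f_T$ and $\pi_t$ gives a null array. Under it, the variables $u_t=y_t-\alpha_y-\beta x_{t-1}$ are independent with densities
$$
\mathcal M_{\pi_t}f_T=\mathcal M_1\{f_T+\tfrac12\tau_tP(\mathcal D)f_T\}+o_1(T^{-1}). \tag{A.2}
$$

*A more informative experiment.* The function in braces has the form $f(1+T^{-1/2}B)$, where $B$ has mean zero and is bounded in $L^4(f)$. Its negative part has integral at most $T^{-2}\mathrm EB^4$. Let $\gamma_t^0(u)$ be its normalized positive part, and regard $\gamma_t^0$ as a density of $(r,u)$ on $[0,1]\times\mathbb R$. Under $\gamma_t^0$, the variable $e^{\eta r}u$ has density (A.2) up to $o_1(T^{-1})$.

Let $\gamma_t^1$ be the density of $(r,\ \varepsilon+e^{-\eta r}\sqrt{\tau_t}s_1)$, with $r$ uniform, $\varepsilon\sim f$ and $s_1$ independent. Under $\gamma_t^1$, the variable $e^{\eta r}u$ has exactly the law of $u_t$ under the alternative. It therefore suffices to bound the power of tests of $\prod_t\gamma_t^0$ against $\prod_t\gamma_t^1$.

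*Likelihood expansion.* By construction and by Lemma A.3(iv) with three terms, for $i=0,1$,
$$
\gamma_t^i=f\{1+T^{-1/2}(B_t^i+R_t^i)\}+o_1(T^{-1}),
$$
where $R_t^i\to0$ in $L^2(f\,du\,dr)$ uniformly in $t$, and
$$
B_t^0=\tfrac12g^2(\bar vh+X_t^2\phi_0),\qquad B_t^1=\tfrac12g^2X_t^2\phi .
$$
The $B_t^i$ have mean zero and lie in a bounded subset of a fixed finite-dimensional subspace of $L^2$.

The expression $\sqrt T\{(1+T^{-1/2}B)_+^{1/2}-1\}$ is bounded by $|B|$ in absolute value, and it tends to $B/2$ uniformly for bounded $B$. Together with uniform square integrability and the inequality $(\sqrt a-\sqrt{a'})^2\le|a-a'|$, this gives
$$
\max_t\big\|\sqrt T(\sqrt{\gamma_t^i}-\sqrt f)-\tfrac12B_t^i\sqrt f\big\|_{L^2}\to0 .
$$

We now use Le Cam's argument, as in van der Vaart (1998, proof of Theorem 7.2). Work under $\prod_tf$. Put $W_t=2(\sqrt{\gamma_t^i/f}-1)$ and $S_i^2=\lim T^{-1}\sum_t\mathrm E(B_t^i)^2$. The last display and the identity $\mathrm EW_t=-\int(\sqrt{\gamma_t^i}-\sqrt f)^2$ imply
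$$
\sum_tW_t=T^{-1/2}\sum_tB_t^i-\tfrac14S_i^2+o_p(1),\qquad \sum_tW_t^2\to_pS_i^2,\qquad \max_t|W_t|\to_p0 .
$$
Expanding $2\log(1+W_t/2)$ yields
$$
\sum_t\log(\gamma_t^i/f)=T^{-1/2}\sum_tB_t^i-\tfrac12S_i^2+o_p(1).
$$

By the central limit theorem and Le Cam's third lemma, $\sum_t\log(\gamma_t^1/\gamma_t^0)$ converges to $N(-S^2/2,S^2)$ under $\prod_t\gamma_t^0$ and to $N(S^2/2,S^2)$ under $\prod_t\gamma_t^1$, where
$$
S^2=\lim T^{-1}\sum_t\mathrm E(B_t^1-B_t^0)^2=\frac{g^4}{4}\int_0^1\mathrm E\{J(r)^2\psi^*(\varepsilon)-\bar vh(\varepsilon)\}^2dr .
$$
The Neyman–Pearson lemma bounds the upper limiting power by $\Phi(S-c_\alpha)$. The alternative does not depend on $h$, so we may let $h\to\psi^*$ in $L^2(f)$. Then $S^2\to g^4I_k(f)V_J/4$, which proves (i).

(ii) The weights $1+X_t^2$ are stable, so the size claim follows from Theorem 1(ii). Under every array in $\mathcal A$,
$$
\langle\tilde wv\rangle/\langle\tilde w^2\rangle^{1/2}\to_p\sqrt{V_J}.
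$$
By Theorem 1(ii), the limiting power is
$$
\Phi\Big(\frac{g^2}{2}\frac{A}{\sigma_\psi}\sqrt{V_J}-c_\alpha\Big).
$$
Symmetry gives $\lambda=0$, so $\psi=\sum_ia_i(h_{p_i}-1)$. By Lemma A.3(i), condition (3) says exactly that $\psi$ is orthogonal to $\ell_1,\ldots,\ell_k$, and then $A=\mathrm E[\psi\phi]=\mathrm E[\psi\psi^*]$. If $I_k(f)=0$, every contrast has limiting power $\alpha=\mathcal P(g)$.

Suppose $I_k(f)>0$. By Lemma A.3(ii), the span $\mathcal S$ of the functions $h_p-1$ is dense among the even mean-zero functions in $L^2(f)$. Choose $\psi_n\in\mathcal S$ converging to $\psi^*$. Then $\mathrm E[\psi_n\ell_j]\to0$ for $j\le k$.

The map $\psi\mapsto(\mathrm E[\psi\ell_j])_{j\le k}$ sends $\mathcal S$ onto $\mathbb R^k$, because the matrix $(p_i^{\,j})_{i,j\le k}$ is nonsingular for distinct exponents. We can therefore subtract from $\psi_n$ an element of $\mathcal S$ tending to zero so that (3) holds exactly. For the resulting contrasts, $A/\sigma_\psi\to\sqrt{I_k(f)}$, and the limiting power tends to $\mathcal P(g)$. ∎
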